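# A Short Proof of the Learning Bound for Unbounded Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the generalization bound of Cortes, Mansour, and Mohri for importance weights that are unbounded but have a finite second moment. The proof rests on an inequality between two non-negative numbers. With it, the classical ghost-sample argument charges its whole variance term to the ghost sample, where that term can be averaged exactly. Apart from the inequalities of Jensen and Markov, the only result used is Sauer's lemma. The bound obtained is stronger than the original, with exponent $1/2$ in place of $3/8$ and a smaller constant. The argument also extends to other weights, to lower moments, and to general non-negative losses.

## 1 Introduction

A predictor is often trained on data from one distribution $Q$ and judged on another distribution $P$, as when a diagnostic rule fitted at one hospital is used at another. Importance weighting compensates by multiplying the loss at each training point by $w(x)=P(x)/Q(x)$. The weighted empirical loss $\widehat R_w(h)$ is then an unbiased estimate of the target loss $R(h)$. But $w$ can be unbounded even when $P$ and $Q$ are Gaussian, so guarantees for bounded losses do not apply.

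The main theorem of Cortes, Mansour, and Mohri [5, Theorem 3] says that a finite second moment $d_2=\mathrm E_Q[w^2]$ is enough. Suppose that the loss class has pseudo-dimension $p$ and that $w$ never vanishes. Then, with probability at least $1-\delta$ over a sample of size $m$, every hypothesis $h$ satisfies

$$R(h)\le \widehat R_w(h)+2^{5/4}\sqrt{d_2}\;\eta^{3/8},\qquad \eta=\frac{p\log\frac{2em}{p}+\log\frac4\delta}{m}. \tag{1}$$

We know of two earlier routes to such a bound. The first, taken in [5] and developed in [4], has two stages. One proves a relative deviation bound for binary classes [1], which relies on an estimate for the binomial distribution [9]. One then passes to unbounded losses by splitting a tail integral into three ranges and applying the Cauchy-Schwarz inequality to two piecewise-defined functions. Portier [13] recently removed the binomial estimate from the first stage. His results concern sets and bounded functions, so the second stage remains. This route also needs a complexity assumption different from finite pseudo-dimension (see the Appendix).

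The second route goes through concentration of measure. Eshima, Esposito, and Paudice [8, Corollary 3.14] derive a one-sided Rademacher bound for non-negative losses from a tensorization theorem for the relative entropy. Together with standard maximal inequalities [16], their result already yields the exponent $1/2$, so we do not claim that exponent as new. On this route, one first proves a concentration inequality for the supremum, and then bounds its expectation by symmetrization and counting.

We show that symmetrization and counting alone prove the theorem. The obstacle is the following. When a training value $a$ is randomly exchanged with a ghost value $b$, the usual estimate $\cosh(b-a)\le e^{(b-a)^2/2}$ has a cost that involves $a$. Squared training weights then enter the bound, and their average need not have an exponential upper tail. Such arguments naturally give bounds with an empirical variance [12] or bounds in expectation [15]. Our observation is that, for $a,b\ge0$, the cost can be taken to be $b^2$ alone. Averaging over the ghost sample bounds this cost in terms of $d_2$. No relative deviation bound, concentration inequality, truncation, or covering argument is needed.

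The other ingredients are known. The ghost sample is due to Vapnik and Chervonenkis [17]. Its use inside an exponential moment through Jensen's inequality appears, for example, in [3]. The closest argument in form is that of Portier [13], who also writes a bounded function as an average of indicators. That a second moment controls the lower tail of a single non-negative sum is shown by Maurer [11]. Our two-point inequality is related to those used for self-normalized martingales [2, 6], and negative quadratic terms in symmetrization are familiar from offset Rademacher complexities [10].

Section 2 fixes the notation. Section 3 contains the entire proof of (1). Section 4 records two variants. The Appendix, which is not needed for (1), treats general unbounded losses.

## 2 Preliminaries

We keep the setting of [5]. The input space is $X$, the hypothesis set is $H$, and $L_h(x)\in[0,1]$ is the loss of $h\in H$ at $x$. The sample $S=(x_1,\dots,x_m)$ is drawn i.i.d. from $Q$. As usual, the suprema that appear are assumed to be measurable, which is automatic when $H$ is countable.

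### 2.1 Importance weights

Let $w$ be the density of $P$ with respect to $Q$. For $\alpha>1$, the exponentiated Rényi divergence is $d_\alpha=d_\alpha(P\|Q)=\mathrm E_Q[w^\alpha]^{1/(\alpha-1)}$. In particular, $d_2=\mathrm E_Q[w^2]\ge \mathrm E_Q[w]^2=1$. The two quantities to be compared are

$$R(h)=\mathrm E_P[L_h]=\mathrm E_Q[wL_h],\qquad \widehat R_w(h)=\frac1m\sum_{i=1}^m w(x_i)L_h(x_i).$$

### 2.2 Pseudo-dimension

Given pairs $(x_1,r_1),\dots,(x_n,r_n)$ in $X\times\mathbb R$, each function $\ell$ in a real-valued class determines a binary vector $(1_{\ell(x_j)\ge r_j})_{j\le n}$. The pseudo-dimension $p$ of the class is the largest $n$ for which some choice of pairs yields all $2^n$ vectors.

**Sauer's lemma** [14, 17]**.** *Any $n\ge p$ pairs yield at most $(en/p)^p$ distinct vectors, where this expression is read as $1$ if $p=0$.*

We assume $p\le 2m$ throughout. This condition is implicit in [5], where the same form of Sauer's lemma is applied with $n=2m$.

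## 3 Learning Guarantees - Unbounded Weights

### 3.1 Symmetrization

**Lemma 1** (two points)**.** *For all $a,b\ge0$,*

$$e^{b-a-b^2}+e^{a-b-a^2}\le 2.$$

*Proof.* By symmetry, assume $s=b-a\ge0$. Since $a\ge0$, we have $s\le b$, so the left-hand side is at most $\psi(s)=e^{s-s^2}+e^{-s}$. Now $\psi(0)=2$ and, because $1-2s\le e^{-2s}$,

$$\psi'(s)=(1-2s)e^{s-s^2}-e^{-s}\le e^{-s-s^2}-e^{-s}\le0.\qquad\square$$

Let $S'=(x'_1,\dots,x'_m)$ be an independent copy of $S$. For $g\colon X\to[0,\infty)$, define

$$\Phi(g)=\sum_{i=1}^m\big[g(x_i')-g(x_i)-g(x_i')^2\big].$$

**Lemma 2** (exchange)**.** *If a class $G$ of non-negative functions has at most $N$ distinct restrictions to any $2m$ points, then $\mathrm E\big[\sup_{g\in G}e^{\Phi(g)}\big]\le N$.*

*Proof.* Exchanging $x_i$ and $x'_i$ for all $i$ in a given set of indices preserves the distribution of $(S,S')$. We may therefore average the supremum over all $2^m$ such exchanges before taking the expectation. Fix the $2m$ points, and let $V$ be the set of vectors $(a_i,b_i)_{i\le m}=(g(x_i),g(x'_i))_{i\le m}$ with $g\in G$. Bounding the supremum by a sum over $V$ shows that the average is at most

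$$\sum_{(a,b)\in V}\ \prod_{i=1}^m\frac{e^{b_i-a_i-b_i^2}+e^{a_i-b_i-a_i^2}}{2}.$$

By Lemma 1, this is at most $|V|\le N$. $\square$

### 3.2 Learning bound

**Theorem 1.** *Suppose that $\{L_h\colon h\in H\}$ has pseudo-dimension $p$ and that $d_2<\infty$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R_w(h)+2\sqrt{\frac{d_2\big(p\log\frac{2em}{p}+\log\frac1\delta\big)}{m}}. \tag{2}$$

*Proof.* Let $N=(2em/p)^p$ and fix $\lambda>0$. Draw one threshold $t$ uniformly from $[0,1]$, independently of $(S,S')$, and set

$$g_h(x)=\lambda\,w(x)\,1_{L_h(x)\ge t}.$$

The factor $\lambda w$ does not depend on $h$. So, for each value of $t$, Sauer's lemma shows that the functions $g_h$ have at most $N$ restrictions to any $2m$ points. Applying Lemma 2 for each $t$ gives $\mathrm E[\sup_h e^{\Phi(g_h)}]\le N$.

Averaged over $t$, $g_h(x)$ becomes $\lambda w(x)L_h(x)$, while $g_h(x)^2\le\lambda^2w(x)^2$. Hence, averaging over $t$ and $S'$,

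$$\mathrm E[\Phi(g_h)\mid S]\ge\lambda m\big(R(h)-\widehat R_w(h)-\lambda d_2\big).$$

By Jensen's inequality,

$$\mathrm E\Big[\sup_h e^{\lambda m(R(h)-\widehat R_w(h)-\lambda d_2)}\Big]\le \mathrm E\Big[\sup_h \mathrm E\big[e^{\Phi(g_h)}\mid S\big]\Big]\le\mathrm E\Big[\sup_h e^{\Phi(g_h)}\Big]\le N.$$

By Markov's inequality, the supremum on the left is at most $N/\delta$ with probability at least $1-\delta$. On that event, every $h\in H$ satisfies

$$R(h)-\widehat R_w(h)\le\lambda d_2+\frac{\log(N/\delta)}{\lambda m}. \tag{3}$$

The choice $\lambda=\sqrt{\log(N/\delta)/(md_2)}$ gives (2). $\square$

**Corollary 1** (Theorem 3 of [5])**.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, inequality (1) holds for every $h\in H$.*

*Proof.* We have $R(h)-\widehat R_w(h)\le1$, and $\min(1,y)\le y^{3/4}$ for $y\ge0$. Since $d_2\ge1$, inequality (2) implies

$$R(h)-\widehat R_w(h)\le\big(2\sqrt{d_2\,\eta}\big)^{3/4}\le 2^{5/4}\sqrt{d_2}\;\eta^{3/8}.\qquad\square$$

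The assumption of [5] that $w$ never vanishes was not used. Theorem 1 also implies the sharper importance weighting bound indicated in [5] by way of its Theorem 8. With $\epsilon=2\sqrt\eta\le1$, the deviation in that bound is $\epsilon\sqrt{d_2\,(2+\log(1/\epsilon))}$, whereas the deviation in (2) is at most $\epsilon\sqrt{d_2}$.

## 4 Alternative weights and moments

The proof of Theorem 1 uses the definition of $w$ only to identify $\mathrm E_Q[wL_h]$ with $R(h)$. It therefore applies to any weight function $u\ge0$ with $0<\mathrm E_Q[u^2]<\infty$. Write $\widehat R_u$ for the $u$-weighted empirical loss. With probability at least $1-\delta$, every $h\in H$ satisfies

$$R(h)\le\widehat R_u(h)+\mathrm E_Q[(w-u)L_h]+2\sqrt{\frac{\mathrm E_Q[u^2]\log(N/\delta)}{m}}.$$

The second moment can also be replaced by a moment of order $\alpha\in(1,2]$. Lemma 1 remains true with $a^\alpha,b^\alpha$ in place of $a^2,b^2$. Indeed, $e^{s-s^\alpha}+e^{-s}$ is at most $\psi(s)$ when $s\le1$, and each of its two terms is at most one when $s\ge1$. With $g(x'_i)^\alpha$ in the definition of $\Phi$, the term $\lambda d_2$ in (3) becomes $(\lambda d_\alpha)^{\alpha-1}$. If $d_\alpha<\infty$, choosing $\lambda$ to make the two terms equal gives, with the same probability,

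$$R(h)\le\widehat R_w(h)+2\left(\frac{d_\alpha\log(N/\delta)}{m}\right)^{1-1/\alpha}\quad\text{for all }h\in H.$$

## 5 Conclusion

The guarantee for unbounded importance weights follows from one symmetrization and Sauer's lemma. The unboundedness is handled entirely by Lemma 1: because weighted losses are non-negative, only the ghost sample has to pay a quadratic cost. The resulting proof replaces both stages of the original argument and gives a sharper bound.

## A Bounds for general unbounded losses

In [5], inequality (1) is deduced from a bound for unbounded losses that need not have the form $wL_h$. Lemma 2 covers such losses too, once the random threshold is replaced by a randomly shifted grid. We write $\widehat{\mathrm E}$ for the average over $S$.

**Theorem 2.** *Let $F$ be a class of non-negative, square-integrable functions with pseudo-dimension $p\in[1,2m]$. Fix $\lambda>0$ and $\delta\in(0,1)$, and set $C=2p\log\frac{2em}{p}+\log\frac1\delta$. Each of the following inequalities holds with probability at least $1-\delta$, simultaneously for all $\ell\in F$:*

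$$\mathrm E[\ell]-\widehat{\mathrm E}[\ell]\le\lambda\,\mathrm E[\ell^2]+\frac{C}{\lambda m},\qquad\quad \widehat{\mathrm E}[\ell]-\mathrm E[\ell]\le\lambda\,\widehat{\mathrm E}[\ell^2]+\frac{C}{\lambda m}.$$

*Proof.* Let $K=\lceil m/p\rceil$, so that $m/p\le K\le2m/p$. With $t$ uniform on $[0,1]$ and independent of $(S,S')$, set

$$g_\ell(x)=\frac1K\sum_{k=0}^{K-1}1_{\lambda\ell(x)\ge(k+t)/K}.$$

For fixed $t$, the values of $g_\ell$ on $2m$ points are determined by $2mK$ threshold comparisons. Sauer's lemma and Lemma 2 thus give $\mathrm E[\sup_\ell e^{\Phi(g_\ell)}]\le N'$, where $N'=(2emK/p)^p$.

For fixed $x$, the mean of $g_\ell(x)$ over $t$ is $y=\min(\lambda\ell(x),1)$. At most one of the $K$ indicators has non-zero variance, so the variance of $g_\ell(x)$ is at most $1/K^2\le p/m$. Moreover, $y\le\lambda\ell(x)$ and $y-y^2\ge\lambda\ell(x)-\lambda^2\ell(x)^2$. Consequently,

$$\mathrm E[\Phi(g_\ell)\mid S]\ge\lambda m\big(\mathrm E[\ell]-\widehat{\mathrm E}[\ell]-\lambda\mathrm E[\ell^2]\big)-p.$$

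Since $K\le 2m/p$, we have $\log(N'/\delta)+p\le C$. The first inequality now follows from those of Jensen and Markov, as in Theorem 1. Conditioning on $S'$ instead of $S$ gives the second inequality for the sample $S'$, which has the same distribution as $S$. $\square$

Suppose that $\mathrm E[\ell^2]\le v$ for all $\ell\in F$, with $0<v<\infty$. Taking $\lambda=\sqrt{C/(mv)}$, and using $C/m\le2\eta$ and $\mathrm E[\ell]\le\sqrt v$, we obtain

$$\mathrm E[\ell]-\widehat{\mathrm E}[\ell]\le\sqrt v\,\min\big(1,2^{3/2}\sqrt\eta\big)\le2^{9/8}\sqrt v\;\eta^{3/8}.$$

This is Corollary 1 of [5] in the form used there to deduce (1), with a slightly smaller constant. That corollary is stated with the individual moment $\mathrm E[\ell^2]$ in place of the common bound $v$. The next proposition shows that finite pseudo-dimension does not suffice for that version. It adapts a classical example separating VC-subgraph classes from VC-major classes [7].

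**Proposition 1.** *Let $Q$ be uniform on $[0,1]$. There is a countable class $F$ of functions with values in $(0,1]$ and pseudo-dimension one such that, for every finite sample,*

$$\sup_{\ell\in F}\frac{\mathrm E[\ell]-\widehat{\mathrm E}[\ell]}{\sqrt{\mathrm E[\ell^2]}}\ge\frac14.$$

*Proof.* Let $A_1,A_2,\dots$ enumerate the finite unions of subintervals of $[0,1]$ with rational endpoints, and let $\ell_k=3^{-k}(1+1_{A_k})$. Then $\ell_1>\ell_2>\cdots$ pointwise. No two pairs can yield both vectors $(0,1)$ and $(1,0)$, so the pseudo-dimension is one. Given a sample, choose a set $A_k$ that avoids it and has $Q(A_k)\ge1/2$. Then $\mathrm E[\ell_k]-\widehat{\mathrm E}[\ell_k]\ge3^{-k}/2$, while $\sqrt{\mathrm E[\ell_k^2]}\le2\cdot3^{-k}$. $\square$

The step of [5] affected by this example is in the proof of its Theorem 8. There, the VC dimension of the sets $\{x\colon \ell(x)>t\}$, with both $\ell$ and $t$ varying, is identified with the pseudo-dimension. In Proposition 1 the first is infinite and the second is one. The proof in Section 3 counts restrictions for one threshold at a time, so it establishes (1) under the pseudo-dimension assumption as originally stated.
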